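# A Sparsity Barrier for Consistent Polyhedral Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many coordinates of a prediction a convex surrogate loss must read in order to score one label. For any discrete target loss on $n$ labels, hierarchical softmax reads $\lceil\log_2 n\rceil$ coordinates and has a square-root regret bound. Every such target also has a consistent polyhedral surrogate with a linear regret bound, but the known general construction reads all of its coordinates. We show that the two advantages cannot be combined. For almost every small perturbation of 0-1 loss, a consistent polyhedral surrogate on $\mathbb R^d$ which reads $s$ coordinates per label must have $s(n+d)=\Omega(n^2)$ and $s=\Omega(\sqrt n)$. The same holds for every convex surrogate that improves on the square-root rate, with any link. We match this trade-off up to constant factors when $d=O(n)$, and in every dimension $d\ge n$ when label probabilities are bounded away from zero. Finally, for surrogates that embed their target, we prove a lower bound of $\Omega(n)$ regardless of dimension.

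## 1 Introduction

In prediction problems with many labels, the choice of surrogate loss affects both the statistical guarantee and the cost of training. The guarantee is usually a regret bound, which converts excess surrogate loss into excess target loss. The cost of a gradient step depends on how many model outputs are needed to evaluate the surrogate at the observed label. We call this number the *sparsity* $s$ of the surrogate. It can be far smaller than the prediction dimension $d$.

Two general constructions lie at opposite extremes. Hierarchical softmax [3] has $d=n-1$ and $s=\lceil\log_2 n\rceil$ for $n$ labels. For every discrete target, it converts surrogate regret $\epsilon$ into target regret $O(\sqrt\epsilon)$. The embedding framework of Finocchiaro, Frongillo, and Waggoner [1] gives every discrete target a consistent polyhedral surrogate, for which the conversion is $O(\epsilon)$ [2]. That surrogate has the form $L(u)_y=C(u)-u_y$ on $\mathbb R^n$, where $C$ in general reads every coordinate. One might hope for a hierarchical version of it, with logarithmic sparsity and a linear regret bound.

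We prove that no such version exists. Call a surrogate *fast* if, with some link, its regret bound is $o(\sqrt\epsilon)$ along some sequence $\epsilon\to0$. All consistent polyhedral surrogates are fast. Write $\Delta_\delta$ for the distributions giving every label probability at least $\delta$.

**Theorem 1.** *Let $n\ge2$. For almost every loss $\ell$ in some neighborhood of 0-1 loss on $n$ labels, every fast convex surrogate for $\ell$ satisfies*
$$s\,(n+d)\ \ge\ \lfloor n^2/4\rfloor\qquad\text{and}\qquad s\ \ge\ (\sqrt n-1)/2 .$$
*This holds even if the surrogate is only fast on $\Delta_{1/(3n)}$.*

With $O(n)$ outputs, therefore, the dense construction of [1] is optimal up to a constant factor. No number of additional outputs removes the exponential gap to hierarchical softmax. The theorem places no limit on the number of linear pieces or on the complexity of the link.

Both inequalities are sharp on $\Delta_\delta$.

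**Theorem 2.** *Let $\ell$ have $n$ labels and at most $n$ reports. For every $\delta>0$ and integer $t\in[\sqrt n,n]$, there is a polyhedral surrogate with $s\le5t$ and $d\le5n^2/t$ which has a linear regret bound for $\ell$ on $\Delta_\delta$.*

For the losses of Theorem 1 and $0<\delta\le1/(3n)$, the optimal sparsity on $\Delta_\delta$ in dimension $d\ge n$ is thus
$$\Theta\big(\max\{\sqrt n,\ n^2/d\}\big).$$
If we require an embedding, however, extra dimensions save at most a constant factor.

**Theorem 3.** *For every $n\ge3$, there is a loss with $n$ labels and $\lceil n/2\rceil$ reports such that every convex surrogate embedding it, in any dimension, reads at least $n/8-2$ coordinates on average over the labels.*

Behind Theorem 1 is a structural result (§3). When several target reports tie, the differences of their loss vectors span a subspace. A fast surrogate must describe this subspace, in the limit, using at most $n+d$ linear forms, each available to a single label. Counting parameters then gives the lower bound (§4). For an explicit ranking loss, we also obtain a bound that survives any linear change of coordinates. We prove Theorems 2 and 3 in §5 and §6.

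**Related works.** Lower bounds for convex surrogates have mainly concerned prediction dimension, including convex calibration dimension [5], embedding dimension [6], and recent bounds for the F1 and Jaccard losses [7]. Large dimension does not force a surrogate to be dense, as hierarchical softmax and its extensions show [3, 4]. Ramaswamy, Tewari, and Agarwal [8] use polyhedral losses to save dimensions over the known smooth ones. Our results show that for sparsity, the advantage can go exponentially to smooth losses. Shi et al. [9] observe that the known consistent multiclass hinge losses scale poorly with the number of labels.

The closest regret lower bounds are those of Frongillo and Waggoner [2], for smooth and locally strongly convex surrogates, and Bao and Takatsu [10], for proper losses. Smoothness alone does not force a square root: Cao et al. [11] give smooth surrogates with linear bounds for all discrete targets (see also [12]). Theorem 1 derives the square root from convexity and sparsity, with no assumption on curvature.

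Several of our techniques have precedents. Parameter counting is used for matrix rigidity [13] and for extended formulations of generic polygons [14]. Our explicit bound uses linear algebra in the spirit of [15], and Lemma 2 uses barycentric spanners [16]. The proof of Theorem 3 is related to the obstructions of Averkov [17] and Saunderson [18] to representing convex sets with products of small cones. Those arguments use Ramsey's theorem, whereas ours sets label probabilities to zero and needs only $O(n)$ reports.

## 2 Setting

### 2.1 Notation and Losses

We follow the notation of [1]. The label set $\mathcal Y$ has $n$ elements, and $\Delta_{\mathcal Y}$ is its probability simplex. A *discrete loss* is a map $\ell:\mathcal R\to\mathbb R^{\mathcal Y}_+$ on a finite report set. "Almost every" refers to Lebesgue measure on the entries $\ell(r)_y$. A *convex surrogate* is a map $L:\mathbb R^d\to\mathbb R^{\mathcal Y}_+$ with convex components. It is *polyhedral* if each component is a maximum of finitely many affine functions.

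The Bayes risk and regret of $L$ are
$$\underline L(p)=\inf_u\langle p,L(u)\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\underline L(p),$$
and likewise for $\ell$. We use these formulas for all $p\in\mathbb R^{\mathcal Y}_+$, and do not assume that the infimum is attained. Unmarked norms are Euclidean, and $\Pi_V$ is orthogonal projection onto $V$. The *width* of a set $A$ in direction $x$ is $\sup_{a,a'\in A}\langle x,a-a'\rangle$.

### 2.2 Optimal Reports and Embedding

Let $\gamma(p)$ be the set of reports minimizing $\langle p,\ell(r)\rangle$.

**Definition 1 (Tie space).** The *tie space* of $\ell$ at $p$ is $\operatorname{span}\{\ell(r)-\ell(r'):r,r'\in\gamma(p)\}$.

**Definition 2 (Embedding [1]).** A surrogate $L$ *embeds* $\ell$ if there are a set $\mathcal S\subseteq\mathcal R$ meeting every $\gamma(p)$ and an injection $\varphi:\mathcal S\to\mathbb R^d$ with the following properties. For all $r\in\mathcal S$ we have $L(\varphi(r))=\ell(r)$, and for all $p\in\Delta_{\mathcal Y}$, the point $\varphi(r)$ minimizes $\langle p,L(\cdot)\rangle$ exactly when $r\in\gamma(p)$.

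### 2.3 Links and Regret Bounds

Given a link $\psi:\mathbb R^d\to\mathcal R$ and a set $P\subseteq\Delta_{\mathcal Y}$, the best regret bound on $P$ is
$$\zeta_P(\epsilon)=\sup\{R_\ell(\psi(u),p):\ p\in P,\ u\in\mathbb R^d,\ R_L(u,p)\le\epsilon\}.$$

**Definition 3 (Fast).** A surrogate $L$ is *fast* for $\ell$ on $P$ if some link gives $\liminf_{\epsilon\downarrow0}\zeta_P(\epsilon)/\sqrt\epsilon=0$. When $P$ is not mentioned, it is $\Delta_{\mathcal Y}$.

If $L$ is polyhedral and $(L,\psi)$ is consistent for $\ell$, then $\zeta_{\Delta_{\mathcal Y}}(\epsilon)\le c\epsilon$ for some constant $c$ [2, Theorem 1]. This is the only fact about consistency that we need.

### 2.4 Sparsity

**Definition 4 (Sparsity, local rank).** Let $V=(V_y)_{y\in\mathcal Y}$ be subspaces of $\mathbb R^d$. We say $L$ *factors through* $V$ if $L(u)_y$ depends only on $\Pi_{V_y}u$ for each $y$. The *local rank* of $L$ is the least possible value of $\max_y\dim V_y$. Its *sparsity* is the least possible value when each $V_y$ must be spanned by coordinate vectors.

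Local rank is at most sparsity, and is invariant under linear changes of coordinates. Restricting $L$ and its link to $\sum_yV_y$ preserves the Bayes risk and fastness. We may therefore assume
$$\textstyle\sum_yV_y=\mathbb R^d,\quad\text{and in particular}\quad d\le n\max_y\dim V_y. \tag{1}$$

To illustrate, consider hierarchical softmax. Place the labels at the leaves of a balanced binary tree, and let each internal node have one coordinate, the log-odds of branching left. These coordinates define a distribution $q(u)$ on the leaves. The loss $L(u)_y=-\log q(u)_y$ is convex and reads only the ancestors of $y$. Its regret is $\mathrm{KL}(p\,\|\,q(u))$. If $\ell$ takes values in $[0,1]$ and $\psi(u)\in\gamma(q(u))$, then Pinsker's inequality gives
$$R_\ell(\psi(u),p)\le\|p-q(u)\|_1\le\sqrt{2R_L(u,p)}.$$

## 3 Tie Spaces and Fast Surrogates

In this section, we determine a form that tie spaces must take if the target has a fast surrogate. For intuition, suppose $L$ is polyhedral and $p$ has full support. The affine hull of the optimal set is cut out by equations, each equating two linear pieces of a single $L(\cdot)_y$. At most $d$ of these equations are needed. Moreover, $L$ is affine on the optimal set. The directions in which the optimal loss vector can move therefore form a subspace of the following kind.

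**Definition 5 (Realizable subspace).** A $k$-dimensional subspace of $\mathbb R^{\mathcal Y}$ is *$V$-realizable* if it equals $J(\ker B)$, where

- $J\in\mathbb R^{\mathcal Y\times d}$ has row $y$ in $V_y$ for every $y$, and
- $B\in\mathbb R^{(d-k)\times d}$ has linearly independent rows, each lying in some $V_y$.

**Proposition 1.** *Let a convex surrogate $L$ factor through subspaces $V$ satisfying (1). Let $p_0\in\Delta_{\mathcal Y}$ have full support, and let $W\ne\{0\}$ be the tie space of $\ell$ at $p_0$. If $L$ is fast on a neighborhood $P$ of $p_0$ in $\Delta_{\mathcal Y}$, then $W$ is a limit of $V$-realizable subspaces of dimension $\dim W$.*

A general fast surrogate need not have any affine pieces, so we work with approximate minimizers. We first show that their loss vectors spread much further along $W$ than along $K:=W^\perp$.

**Lemma 1.** *Under the hypotheses of Proposition 1, there is a vector $p$ with positive entries such that the sets $Q_\epsilon=\{u:R_L(u,p)\le\epsilon\}$ satisfy the following.*

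1. *The diameter of $\Pi_KL(Q_\epsilon)$ is $O(\sqrt\epsilon)$ as $\epsilon\to0$.*
2. *Along some sequence $\epsilon\to0$, the infimum of the widths of $L(Q_\epsilon)$ over unit directions in $W$, divided by $\sqrt\epsilon$, tends to infinity.*

*Proof.* Fix a link witnessing fastness, and write $\zeta=\zeta_P$. Let $U\subseteq\mathbb R^{\mathcal Y}$ be an open neighborhood of $p_0$ consisting of positive vectors $q$ with $\frac12\le\|q\|_1\le2$ and $q/\|q\|_1\in P$. By homogeneity, for $q\in U$,
$$R_L(u,q)\le\epsilon/2\ \implies\ R_\ell(\psi(u),q)\le2\zeta(\epsilon). \tag{2}$$

We have $p_0\in K$, and $\gamma$ is constant near $p_0$ within $K$. Take a closed ball in $K$, centered at $p_0$ and contained in $U$, on which $\gamma$ is constant. The concave function $\underline L$ is continuous there. For large $C$, the function $\underline L(q)+C\|q-p_0\|^2$ attains its minimum over the ball at a relative interior point $p$. Hence, with $g=2C(p_0-p)\in K$,
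$$\underline L(p+z)\ge\underline L(p)+\langle g,z\rangle-C\|z\|^2\qquad\text{for all small }z\in K.$$
For $u\in Q_\epsilon$, it follows that
$$\langle z,L(u)\rangle\ \ge\ \underline L(p+z)-\underline L(p)-\epsilon\ \ge\ \langle g,z\rangle-C\|z\|^2-\epsilon.$$
Letting $z$ range over the vectors in $K$ of norm $\sqrt\epsilon$ gives $\|\Pi_KL(u)-g\|\le(C+1)\sqrt\epsilon$. This proves statement 1.

For statement 2, note that $W$ is also the tie space at $p$. By compactness, $\ell(\gamma(p))$ has width at least some $\kappa>0$ in every unit direction of $W$. Set $\tau=\epsilon+4\zeta(\epsilon)/\kappa$. By fastness, $\tau/\sqrt\epsilon\to0$ along some sequence $\epsilon\to0$. Take $\epsilon$ far enough along this sequence that $U$ contains the closed ball of radius $\tau$ around $p$.

Fix a unit vector $x\in W$, and choose $r_1,r_2\in\gamma(p)$ with $\langle x,\ell(r_2)-\ell(r_1)\rangle\ge\kappa$. Every report $r$ satisfies
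$$\begin{aligned}R_\ell(r,p+\tau x)+R_\ell(r,p-\tau x)&\ge2\underline\ell(p)-\langle p+\tau x,\ell(r_1)\rangle-\langle p-\tau x,\ell(r_2)\rangle\\&\ge\kappa\tau>4\zeta(\epsilon).\end{aligned}$$
Choose $u_0\in Q_{\epsilon/4}$ and apply this to $r=\psi(u_0)$. After replacing $x$ by $-x$ if necessary, the vector $q=p+\tau x$ has $R_\ell(\psi(u_0),q)>2\zeta(\epsilon)$. By (2), there is a point $u_1$ with $\langle q,L(u_0)-L(u_1)\rangle>\epsilon/2$.

For any $u$, we have the identity
$$\tau\langle x,L(u_0)-L(u)\rangle=\langle q,L(u_0)-L(u)\rangle+R_L(u,p)-R_L(u_0,p).$$
If $u_1\in Q_\epsilon$, take $u=u_1$, so that the right side exceeds $\epsilon/4$. Otherwise, take $u$ on the segment $[u_0,u_1]$ with $R_L(u,p)=\epsilon$. The first term on the right is then nonnegative by convexity, so the right side is at least $3\epsilon/4$. In both cases, $L(Q_\epsilon)$ has width at least $\epsilon/(4\tau)$ in direction $x$. As $\sqrt\epsilon/\tau\to\infty$, statement 2 follows. ∎

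The next lemma replaces the equations that were available in the polyhedral case. Its proof, which combines John's theorem with a maximum-determinant basis, appears in Appendix A.

**Lemma 2.** *Let $Q=\bigcap_yC_y\subseteq\mathbb R^d$ be compact with nonempty interior, where each $C_y$ is closed, convex, and invariant under translation by $V_y^\perp$. Then there are a point $c\in Q$ and a basis $v_1,\dots,v_d$, with dual basis $a_1,\dots,a_d$, such that*

1. *each $a_i$ lies in some $V_y$;*
2. *$c+v_i\in Q$ for every $i$;*
3. *every point of $Q$ has the form $c+\sum_it_iv_i$ with $|t_i|\le d$.*

*Proof of Proposition 1.* Let $k=\dim W$, and take $p$ and the sequence $\epsilon\to0$ from Lemma 1. Implied constants below are independent of $\epsilon$.

We first linearize $L$. For finite convex functions $f_y$ on $\mathbb R^d$, the conjugate of the sum satisfies $(\sum_yf_y)^*(0)=\min\{\sum_yf_y^*(\lambda_y):\sum_y\lambda_y=0\}$, with the minimum attained [19, Theorem 16.4]. Applying this to $f_y=p_yL(\cdot)_y$ gives an affine map $H(u)=Ju+h$ with
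$$H(u)\le L(u)\quad\text{and}\quad\langle p,H(u)\rangle=\underline L(p)\qquad\text{for all }u.$$
Since $L(\cdot)_y$ is constant along $V_y^\perp$, so is its affine minorant. Thus row $y$ of $J$ lies in $V_y$.

Let $C'_y=\{u:p_y(L(u)_y-H(u)_y)\le\epsilon\}$ and $Q'=\bigcap_yC'_y$. The quantities bounded here are nonnegative and sum to $R_L(u,p)$, so
$$Q_\epsilon\subseteq Q'\subseteq Q_{n\epsilon}.$$
Moreover, $\|L-H\|=O(\epsilon)$ on $Q'$. By Lemma 1, $\Pi_KJQ'$ has diameter $O(\sqrt\epsilon)$, while the width of $JQ'$ in every unit direction of $W$ exceeds some $w=w(\epsilon)$ with $w/\sqrt\epsilon\to\infty$.

To obtain a bounded set, put $C_y=C'_y\cap\{u:\|\Pi_{V_y}u\|\le\rho\}$ and $Q=\bigcap_yC_y$. This set is compact by (1), and has nonempty interior for large $\rho$ because $Q_\epsilon$ does. The unit directions of $W$ in which $JQ$ has width greater than $w$ form an open set. These sets increase with $\rho$ and cover the unit sphere of $W$. By compactness, we may fix $\rho$ so large that all these widths exceed $w$.

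Now apply Lemma 2 to $Q$. Statements 2 and 3 give, respectively,
$$\|\Pi_KJv_i\|=O(\sqrt\epsilon)\ \text{ for all }i,\qquad\max_i|\langle x,Jv_i\rangle|\ge\frac{w}{2d^2}\ \text{ for all unit }x\in W.$$
In particular, the vectors $\Pi_WJv_i$ span $W$. Choose $k$ of them, indexed by $I$, spanning a parallelotope of maximum volume. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. Hence $\max_{i\in I}|\langle x,Jv_i\rangle|\ge w/(2kd^2)$ for all unit $x\in W$.

Let $M$ be the matrix with columns $Jv_i$ for $i\in I$. We have shown that $\Pi_WM:\mathbb R^I\to W$ is invertible, with inverse of norm $O(1/w)$. The image of $M$ is therefore the graph of the map $\Pi_KM(\Pi_WM)^{-1}:W\to K$, whose norm is $O(\sqrt\epsilon/w)\to0$. So these images converge to $W$. Finally, the image of $M$ equals $J(\ker B)$, where $B$ has rows $a_i$ for $i\notin I$, and it is thus $V$-realizable. ∎

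## 4 Lower Bounds via Parameter Counting

We now show that small subspaces $V_y$ leave too few realizable subspaces. Order the labels, and for $X\in\mathbb R^{(n-k)\times k}$, let $W_X$ be the column span of $\binom{I_k}{X}$. Every $k$-dimensional subspace close to $W_X$ has the form $W_{X'}$ with $X'$ close to $X$.

Suppose $W_X=J(\ker B)$ is realizable. Let $N$ be the $d\times d$ matrix consisting of the first $k$ rows of $J$ followed by the rows of $B$. Those $k$ rows map $\ker B$ bijectively onto $\mathbb R^k$, so $N$ is invertible. The $i$th column of $\binom{I_k}{X}$ is then $JN^{-1}e_i$, and Cramer's rule gives
$$X_{ji}=\det N^{(i,j)}/\det N, \tag{3}$$
where $N^{(i,j)}$ is $N$ with row $i$ replaced by row $k+j$ of $J$.

### 4.1 Generic losses

**Theorem 4.** *Fix $\mathcal R$ and $\mathcal Y$. Almost every discrete loss $\ell$ has the following property. If its tie space at a full-support distribution $p_0$ has dimension $k$, then every convex surrogate of sparsity $s$ and dimension $d$ which is fast on a neighborhood of $p_0$ satisfies*
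$$s\,\big(n+\min\{d,ns\}\big)\ \ge\ k(n-k).$$

*Proof.* We may assume $1\le k\le n-1$. By (1), it suffices to show $s(n+d)\ge k(n-k)$ when every coordinate is read by some label.

Fix $s,d$ with $s(n+d)<k(n-k)$. Also fix a pattern allowing at most $s$ nonzero entries in each row of $J$ and $B$, for which $\det N$ is not identically zero. Equation (3) expresses the $k(n-k)$ entries of $X$ as rational functions of fewer variables. They are therefore algebraically dependent, so $X$ lies in the zero set of a nonzero polynomial. Let $\mathcal N_k$ be the union of these zero sets over all such $s$, $d$, and patterns. This countable union has measure zero.

For reports $r_0,\dots,r_k$, write the matrix with columns $\ell(r_i)-\ell(r_0)$ as $\binom{D_1}{D_2}$, with $D_1$ square. By Fubini's theorem, almost every $\ell$ has $D_1$ invertible and $D_2D_1^{-1}\notin\mathcal N_k$, for every $k$ and every choice of distinct reports. Each $k$-dimensional tie space of such a loss is $W_X$ for some $X\notin\mathcal N_k$.

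If a surrogate violated the bound, Proposition 1 would exhibit $W_X$ as a limit of realizable subspaces whose matrices $J,B$ have at most $s$ nonzero entries per row. Along a subsequence, they share one pattern. The zero set for that pattern is closed, so $X\in\mathcal N_k$, a contradiction. ∎

*Proof of Theorem 1.* Let $k=\lfloor n/2\rfloor$, and let $T$ be a set of $k+1$ labels. Take the distribution with weights proportional to 2 on $T$ and 1 elsewhere. All its probabilities are at least $1/(2n)$. Under 0-1 loss, its optimal reports are exactly $T$, and their loss vectors are affinely independent.

For a nearby loss $\ell$, project this distribution onto the orthogonal complement of $\{\ell(r)-\ell(r'):r,r'\in T\}$ and normalize. The result $p_0$ varies continuously with $\ell$. For $\ell$ close enough to 0-1 loss, $p_0$ therefore lies in the relative interior of $\Delta_{1/(3n)}$, has $\gamma(p_0)=T$, and has a $k$-dimensional tie space.

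Theorem 4 gives $s(n+d)\ge\lfloor n^2/4\rfloor$ and $ns(s+1)\ge(n^2-1)/4$. The latter implies $(s+\frac12)^2\ge n/4$. ∎

**Remarks.** On the full simplex, the cost cannot be confined to a few labels. A fast surrogate remains fast when we restrict to any subset of the labels, and the proof above applies to each of the finitely many subsets. Taking the $\lceil n/2\rceil$ labels which read the fewest coordinates, we see that at least half of all labels read $\Omega(\max\{\sqrt n,\,n^2/(n+d)\})$ coordinates.

Convexity is necessary. For any surjection $\psi:\mathbb R\to\mathcal R$, the nonconvex surrogate $\ell\circ\psi$ reads one coordinate and has a linear regret bound.

### 4.2 An explicit ranking loss

Theorem 4 concerns generic losses and a fixed coordinate system. We can remove both restrictions by using a target with many ties. For an integer $b\ge1$, let $\mathcal F=\{0,\dots,b\}^{\mathcal Y}$. A report is a ranking, that is, a bijection $\sigma:\mathcal F\to\{1,\dots,|\mathcal F|\}$, and its loss is
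$$\ell^{b}(\sigma)_y=\sum_{f\in\mathcal F}\sigma(f)\,f_y .$$
The optimal rankings sort $\mathcal F$ by decreasing expected value. For $b=1$, the task is to rank events by probability.

**Theorem 5.** *Let $n\ge3$. Every fast convex surrogate for $\ell^b$ with local rank $s$ and dimension $d$ satisfies*
$$s\,\big(n+\min\{d,ns\}\big)\ \ge\ \Big\lfloor\frac{(n-1)^2}4\Big\rfloor\frac{\log(b+1)}{\log(bn^2)} .$$

The right side is $\Omega(n^2/\log n)$ for ranking events, and $\Omega(n^2)$ for $b=n^2$. The proof observes that $\ell^b$ has a tie space $W_X$ for every $X$ in a large grid. If $s$ were too small, equation (3) would produce a nonzero polynomial of low degree vanishing on that entire grid. See Appendix B for the full proof.

## 5 Sparse Surrogates Away from the Boundary

We now prove Theorem 2. Scale $\ell$ to take values in $[0,1]$. The surrogate prediction will contain a mixture $x$ of target reports, and label $y$ should pay $\sum_rx_r\ell(r)_y$. To avoid reading all of $x$, the label reads only a few partial sums of this expression. The work of checking those partial sums is divided among the labels.

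**Construction 1.** Partition $\mathcal R$ into at most $\lceil n/t\rceil\le t$ blocks $\mathcal R_j$, each of size at most $t$. Partition $\mathcal Y$ into groups with sizes in $[t,2t)$, and write $G(y)$ for the group of $y$. Assign each label a block $j(y)$ so that every block is assigned at least once within every group.

A prediction $u$ has coordinates $x_r$ for each report, $m_j$ for each block, and $z_{y,j}$ for each label and block. With $j=j(y)$, define
$$\Phi_y(u)=\Big|1-\sum_im_i\Big|+\Big|m_j-\sum_{r\in\mathcal R_j}x_r\Big|+\sum_{r\in\mathcal R_j}(-x_r)_++\sum_{y'\in G(y)}\Big|z_{y',j}-\sum_{r\in\mathcal R_j}x_r\ell(r)_{y'}\Big|,$$
$$L(u)_y=\Big(\sum_iz_{y,i}\Big)_++\frac2\delta\,\Phi_y(u).$$
Let $\bar x=x_+/\|x_+\|_1$, or any fixed distribution on $\mathcal R$ if $x_+=0$. The link $\psi(u)$ is a report maximizing $\bar x_r$.

*Proof of Theorem 2.* The surrogate is nonnegative and polyhedral. Each label reads at most $t$ coordinates of $m$, at most $t$ of $x$, and at most $3t$ of $z$. The dimension is at most $n+(n+1)\lceil n/t\rceil\le5n^2/t$.

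Let $\Phi=\sum_y\Phi_y(u)$, and set
$$\nu=\sum_r(-x_r)_+,\qquad\beta=\Big|1-\sum_rx_r\Big|,\qquad\eta=\sum_{y,j}\Big|z_{y,j}-\sum_{r\in\mathcal R_j}x_r\ell(r)_y\Big|.$$
Every block is assigned in every group, so $\nu+\beta+\eta\le\Phi$. We also have $\|x-\bar x\|_1\le2\nu+\beta$. It follows that $\sum_jz_{y,j}\ge\sum_r\bar x_r\ell(r)_y-2\Phi$ for every $y$. For $p\in\Delta_\delta$, the expected penalty $\frac2\delta\sum_yp_y\Phi_y(u)$ is at least $2\Phi$, and hence
$$\langle p,L(u)\rangle\ge\sum_r\bar x_r\langle p,\ell(r)\rangle.$$
Conversely, taking $x=e_r$ and choosing $m,z$ to make all penalties vanish gives $L(u)=\ell(r)$. Thus $\underline L=\underline\ell$ on $\Delta_\delta$. Subtracting this common value yields
$$R_L(u,p)\ge\sum_r\bar x_rR_\ell(r,p)\ge R_\ell(\psi(u),p)/n.\qquad∎$$

## 6 Sparsity of Embeddings

Construction 1 entrusts each constraint to a small fraction of the labels. If those labels have probability zero, the constraint goes unenforced. We now show that an embedding must guard against this possibility, at a cost linear in $n$.

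Let a convex surrogate $L$ factor through $V$ and embed $\ell$ via a map $\varphi$ defined on all of $\mathcal R$. For each label $y$, consider the points
$$\xi_y(r)=\big(\Pi_{V_y}\varphi(r),\ \ell(r)_y\big)\in V_y\times\mathbb R.$$
We say $y$ *guards* $r$ if $\xi_y(r)$ is not in the affine hull of $\{\xi_y(r'):r'\ne r\}$. The points of the guarded reports are affinely independent, so $y$ guards at most $\dim V_y+2$ reports.

**Lemma 3.** *If $\gamma(p)=\mathcal R\setminus\{r\}$, then some label in the support of $p$ guards $r$.*

*Proof.* Let $T=\mathcal R\setminus\{r\}$. The points $\varphi(i)$ for $i\in T$ minimize $\langle p,L(\cdot)\rangle$, with value $\underline\ell(p)$. Their convex combinations do as well, so Jensen's inequality is tight for every $y$ in the support of $p$. That is, for all convex weights $\alpha$,
$$L\Big(\sum_{i\in T}\alpha_i\varphi(i)\Big)_y=\sum_{i\in T}\alpha_i\ell(i)_y. \tag{4}$$

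Suppose no such $y$ guards $r$, and write $\xi_y(r)=\sum_{i\in T}c^y_i\xi_y(i)$ with $\sum_ic_i^y=1$. For small $\theta>0$, all the weights $\alpha^y_i=(1+\theta)/|T|-\theta c_i^y$ are nonnegative, and they sum to one for each $y$. The point
$$u=\frac{1+\theta}{|T|}\sum_{i\in T}\varphi(i)-\theta\varphi(r)$$
has the same projection onto $V_y$ as $\sum_i\alpha_i^y\varphi(i)$. By (4),
$$L(u)_y=\frac{1+\theta}{|T|}\sum_{i\in T}\ell(i)_y-\theta\,\ell(r)_y$$
throughout the support of $p$. Thus $\langle p,L(u)\rangle=\underline\ell(p)-\theta R_\ell(r,p)<\underline\ell(p)$, a contradiction. ∎

It remains to find a loss for which these ties survive the removal of many labels. We use Gale's lemma [20]: for integers $e\ge0$ and $q\ge1$, there are $2q+e$ unit vectors in $\mathbb R^{e+1}$ such that every open halfspace bounded by a hyperplane through the origin contains at least $q$ of them. One may take the normalizations of $(-1)^y(1,y,\dots,y^e)$ for $y=1,\dots,2q+e$.

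*Proof of Theorem 3.* Let $m=\lceil n/2\rceil$ and $q=\lfloor n/4\rfloor+1$, so that $2q+m-2\le n$. Apply Gale's lemma with $e=m-2$, adding arbitrary unit vectors if needed, to obtain $g_1,\dots,g_n\in\mathbb R^{m-1}$. Define a loss on $\mathcal R=\{0,\dots,m-1\}$ by
$$\ell(0)_y=1,\qquad\ell(r)_y=1+(g_y)_r\quad(1\le r\le m-1).$$

Delete fewer than $q$ labels. The remaining vectors still meet every such open halfspace, so their conic hull is $\mathbb R^{m-1}$. For any nonconstant $c\in\mathbb R^{\mathcal R}$, there is therefore a distribution $p$ on the remaining labels and a number $\lambda>0$ with
$$\langle p,\ell(r)-\ell(0)\rangle=\lambda(c_r-c_0)\qquad\text{for all }r.$$

Taking $c=-e_r$ makes $r$ uniquely optimal, so any embedding must be defined on all of $\mathcal R$. Taking $c=e_r$ gives $\gamma(p)=\mathcal R\setminus\{r\}$. If $r$ had fewer than $q$ guards, we could delete them and contradict Lemma 3. Counting guards now gives
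$$\sum_y(\dim V_y+2)\ge mq\ge n^2/8.\qquad∎$$

The proof allows arbitrary subspaces $V_y$. A maximum of $j$ affine functions depends on at most $j$ linear forms, so polyhedral embeddings of this loss also need $\Omega(n)$ linear pieces per label on average.

## 7 Conclusions

Polyhedral surrogates offer linear regret bounds for every discrete target, and hierarchical softmax offers logarithmic sparsity for every discrete target. We have shown that no convex construction offers both.

Several questions remain. On the full simplex with unrestricted dimension, the optimal sparsity of a consistent polyhedral surrogate for the losses of Theorem 1 lies between order $\sqrt n$ and order $n$, and we have not determined it. The explicit loss of Theorem 5 has a very large report set, and a comparable example with polynomially many reports would be valuable. Finally, our bounds concern exact evaluation of the surrogate. A dense surrogate may still admit sparse unbiased gradient estimates, and it would be interesting to understand how much variance such estimates must have.

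## Appendix A: Bases for Intersections of Cylinders

*Proof of Lemma 2.* By John's theorem [21], there are a point $c$ and an ellipsoid $E$ centered at the origin with $E\subseteq Q-c\subseteq dE$. Let $Z_y=(C_y-c)\cap(c-C_y)$ and $Z=\bigcap_yZ_y$. Since $E\subseteq Z$, we have
$$Z\subseteq Q-c\subseteq dZ. \tag{5}$$

Let $\mathcal A$ be the set of $a\in\bigcup_yV_y$ such that $|\langle a,v\rangle|\le1$ for all $v\in Z$. It is compact, as $Z$ contains a neighborhood of the origin. We claim that
$$Z=\{v:|\langle a,v\rangle|\le1\text{ for all }a\in\mathcal A\}. \tag{6}$$
One inclusion holds by definition. For the other, suppose $v\notin Z$, so that $v\notin Z_y$ for some $y$. As $Z_y$ is closed, convex, and symmetric, there is a vector $a$ with $|\langle a,\cdot\rangle|\le1$ on $Z_y$ and $\langle a,v\rangle>1$. The set $Z_y$ contains the subspace $V_y^\perp$, which forces $a\in V_y$. Thus $a\in\mathcal A$, proving (6).

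Since $Z$ is bounded, (6) shows that $\mathcal A$ spans $\mathbb R^d$. Choose $a_1,\dots,a_d\in\mathcal A$ maximizing the absolute determinant, and let $v_1,\dots,v_d$ be the dual basis. Statement 1 holds by construction.

For $a\in\mathcal A$, replacing $a_i$ by $a$ multiplies the determinant by $\langle a,v_i\rangle$. Maximality gives $|\langle a,v_i\rangle|\le1$, so $v_i\in Z$ by (6). Statement 2 follows from (5).

Finally, every $v\in Z$ equals $\sum_i\langle a_i,v\rangle v_i$, with coefficients in $[-1,1]$. Together with (5), this gives statement 3. ∎

## Appendix B: Counting Tie Spaces of the Ranking Loss

*Proof of Theorem 5.* We first identify the tie spaces. Any two optimal rankings at $p$ are connected by transpositions of elements $f,f'\in\mathcal F$ with equal expected values. Each such transposition preserves optimality and changes the loss vector by a nonzero multiple of $f-f'$. The tie space at $p$ is therefore
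$$\operatorname{span}\{f-f':f,f'\in\mathcal F,\ \langle p,f-f'\rangle=0\}.$$

Let $k=\lfloor(n-1)/2\rfloor$ and $M=k(n-1-k)=\lfloor(n-1)^2/4\rfloor$. Consider any $X\in\mathbb R^{(n-k)\times k}$ whose last row is all $-1$ and whose other $M$ entries lie in $\{0,-1,\dots,-b\}$. Each column of $\binom{I_k}{X}$ is a difference of two elements of $\mathcal F$. Moreover, $W_X^\perp$ contains a positive vector: choose its last $n-k$ entries positive and solve for the first $k$.

Among the positive vectors of $W_X^\perp$, choose $p$ outside the finitely many hyperplanes $(f-f')^\perp$ with $f-f'\notin W_X$. This is possible because none of them contains $W_X^\perp$. After normalizing, $p$ is a full-support distribution with tie space exactly $W_X$.

Now let a fast surrogate factor through $V$ with $\dim V_y\le s$. By (1), we may assume $\sum_yV_y=\mathbb R^d$, and it suffices to bound $s(n+d)$. Proposition 1 shows that each $W_X$ above is a limit of $V$-realizable subspaces. In particular, $d\ge k$ and $s\ge1$.

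Fix a basis of every $V_y$. A *type* specifies how many of the $d-k$ rows of $B$ come from each $V_y$, so there are at most $2^{n+d}$ types. For a fixed type, the rows of $J$ and $B$ are described by at most $s(n+d)$ real parameters. Each determinant in (3) has degree at most one in each parameter.

Let $F$ be a polynomial in the $M$ entries of $X$ outside its last row, of degree at most $b$ in each variable. Such polynomials form a vector space of dimension $(b+1)^M$. After substituting (3), the expression $(\det N)^{bM}F(X)$ is a polynomial of degree at most $bM$ in each parameter. Requiring it to vanish identically, for every type, imposes at most
$$2^{n+d}(bM+1)^{s(n+d)}\ \le\ (2bM+2)^{s(n+d)}\ \le\ (bn^2)^{s(n+d)}$$
homogeneous linear conditions on $F$.

If this number were less than $(b+1)^M$, some nonzero $F$ would vanish at every $X$ for which $W_X$ is $V$-realizable. By continuity, it would vanish on the grid $\{0,-1,\dots,-b\}^M$. A polynomial of degree at most $b$ in each variable which vanishes on this grid is zero, a contradiction. Hence $(b+1)^M\le(bn^2)^{s(n+d)}$, and taking logarithms completes the proof. ∎
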